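# Sharp Learning Curves of Stochastic Gradient Descent in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much accuracy is lost when a kernel regressor is trained by one pass of plain stochastic gradient descent (SGD) instead of the best possible estimator. For dot-product kernels on the sphere with $n\asymp d^\gamma$ samples, Zhang, Lin, Liu and Fang (2025) bounded the loss by a polylogarithmic factor. They used different variants of SGD for source exponents $s\ge1$ and $s<1$.

We show that asymptotically nothing is lost. Under one explicit step size schedule, the worst-case risk of the last iterate is $1+o(1)$ times the minimax risk, for all $s>0$ and $\gamma>0$. For kernels with polynomially decaying Taylor coefficients, including the deep ReLU neural tangent kernel (NTK), we find the exact range of this phenomenon: SGD attains the minimax constant if and only if $\ln n=o(d)$. At all larger sample sizes the same schedule stays within a dimension-free constant of the minimax risk, provided $s\ge1/(d+1)$ in the case of the NTK. We also prove that exponential step decay and fixed-shape schedules miss even the minimax rate in high dimensions.

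## 1 Introduction

Kernel regression describes the training of wide neural networks through the NTK (Jacot et al., 2018). This has drawn attention to the regime where the sample size $n$ and the dimension $d$ grow together. For dot-product kernels on the sphere with $n\asymp d^\gamma$, the statistical limit is known precisely. Under a source condition with exponent $s$, the minimax risk has order $d^{-\min\{\gamma-p,\,s(p+1)\}}$ with $p=\lfloor\gamma/(s+1)\rfloor$. Lu et al. (2024a) computed its leading constant, the Pinsker constant. Their estimator expands the data in spherical harmonics and shrinks the coefficients.

Much less is known about online algorithms. Zhang et al. (2025) proved that single-pass SGD matches the minimax rate up to a factor $\log^2d$ for $s\ge1$, using exponential step decay. For $s<1$ they obtained the rate up to a constant, using iterate averaging, which they showed to saturate for large $s$. Their results leave open whether the logarithms are needed, whether the last iterate is optimal under misspecification without extra moment conditions, and whether SGD pays a price in the constant.

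We settle these three points. Our schedule has three phases: a short boost, a long $1/t$ phase, and a short linear cooldown. Its last iterate attains the Pinsker constant for every $s>0$ and $\gamma>0$. The analysis starts from an exact recursion for the error in each harmonic degree, valid for every square-integrable target.

Two further questions follow. (i) How far beyond polynomial sample sizes does optimality persist? (ii) Is a new schedule necessary?

Zhang et al. raised question (i) and treated the fixed-dimensional end. We treat all sample sizes at once. For the deep NTK and $s\ge1/(d+1)$,

$$\frac{\text{worst-case risk of SGD}}{\text{minimax risk}}\le1+C\min\Big\{1,\frac1n+\frac{\ln n}d\Big\}^{\min\{s,1\}/8},$$

with $C$ independent of $n$ and $d$. Once $n$ is exponential in $d$, no deterministic schedule brings this ratio to one.

For question (ii), we prove that the standard schedules lose an unbounded factor, however their initial step size is tuned.

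Our contributions are the following.

- Last-iterate SGD is asymptotically minimax, constant included, at all polynomial scales and for all $s>0$ (Theorem 1).
- For NTK-type kernels, one bound covers all sample sizes, and the minimax constant is attainable exactly in the subexponential regime (Theorems 2 and 3).
- Exponential step decay and fixed-shape schedules are not rate optimal in high dimensions (Proposition 2).

## 2 Related Work

**Kernel Regression.** Minimax rates under polynomial eigenvalue decay go back to Caponnetto and De Vito (2007), and exact constants over ellipsoids to Pinsker (1980). For $n\asymp d^\gamma$, Ghorbani et al. (2021) showed that kernel methods learn one polynomial degree at a time. Lu et al. (2024b) proved that early-stopped gradient flow is optimal up to logarithms, whereas ridge regression saturates. Lu et al. (2026) give further learning curves for spectral algorithms. The value of the minimax constant at polynomial scales is due to Lu et al. (2024a). What Theorem 1 adds is that SGD attains it. These high-dimensional results keep $\gamma$ fixed.

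**SGD over Linear Models.** Dieuleveut and Bach (2016) obtained optimal nonparametric rates for averaged SGD. Ge et al. (2019) and Wu et al. (2022) analyzed the last iterate under step decay, with logarithmic losses. The closest work to ours is Zhang et al. (2025), whose setting we adopt.

Li et al. (2026) removed the logarithms for a fixed power-law spectrum with hypercontractive features, using the schedule $\eta_0(1-t/n)^r$. A log-free last-iterate rate for a fixed power-law spectrum is therefore not new in itself. By Proposition 2, however, their schedule is not rate optimal when $n\asymp d^\gamma$.

Closed risk recursions are known for Gaussian features (Bordelon and Pehlevan, 2022) and for discretely distributed features (Colomban et al., 2026). Lemma 3 is a counterpart for dot-product kernels. Two ingredients of our schedule also have precedents: the efficiency of $1/t$ steps matched to a single curvature (Chung, 1954), and linear cooldown (for example, Defazio et al., 2023).

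## 3 Preliminaries

**Notations.** Throughout, $d\ge2$ and $\mathbb S^d\subset\mathbb R^{d+1}$ carries the uniform probability measure. We write $\|\cdot\|$ for its $L^2$ norm. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the kernel profile $\Phi$, on $s,\sigma$, and on parameters declared fixed. They never depend on $n$, $d$ or the harmonic degree. The symbol $\sim$ means that the ratio tends to one.

### 3.1 Regression in RKHS

We observe i.i.d. pairs $(\mathbf x_t,y_t)$ with law $\rho$, where $\mathbf x_t$ is uniform on $\mathbb S^d$. The target is $f_\rho^*(\mathbf x)=\mathbb E[y\mid\mathbf x]$, and the excess risk of $f$ is $\|f-f_\rho^*\|^2$. The iterates of SGD lie in the RKHS of a kernel $K$, but the target need not. We write $K_{\mathbf x}=K(\mathbf x,\cdot)$.

### 3.2 Dot-Product Kernels on the Sphere

Let $K(\mathbf x,\mathbf x')=\Phi(\langle\mathbf x,\mathbf x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $d$, $a_j\ge0$, and $\kappa^2=\Phi(1)<\infty$.

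Let $Y_{k,1},\dots,Y_{k,N_k}$ be an orthonormal basis of the spherical harmonics of degree $k$, and let $P_k$ be the projection onto their span. Put $Z_{k,\mathbf x}=\sum_jY_{k,j}(\mathbf x)Y_{k,j}$. The Funk–Hecke and addition formulas give eigenvalues $\mu_k\ge0$ with

$$P_kK_{\mathbf x}=\mu_kZ_{k,\mathbf x},\qquad\|Z_{k,\mathbf x}\|^2=N_k\ \text{ for every }\mathbf x,\qquad\sum_kN_k\mu_k=\kappa^2.\tag{1}$$

We set $D_k=\sum_{j\le k}N_j$ and $\underline\mu_k=\min_{j\le k}\mu_j$.

The profile $\kappa^L_{\rm NTK}$ of the $L$-layer ReLU NTK is defined by $\kappa^1_{\rm NTK}(t)=\kappa^1(t)=t$ and

$$\kappa^\ell=\kappa_1\circ\kappa^{\ell-1},\qquad\kappa^\ell_{\rm NTK}=\kappa^{\ell-1}_{\rm NTK}\cdot(\kappa_0\circ\kappa^{\ell-1})+\kappa^\ell.$$

Here the superscripts index layers, $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$, and $\kappa_1(t)=t\kappa_0(t)+\frac1\pi\sqrt{1-t^2}$.

**Property 1.** *The NTK with $L\ge3$ layers and the Laplace kernel $e^{-c\sqrt{1-t}}$ satisfy $a_j\asymp(j+1)^{-3/2}$ for all $j\ge0$.*

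## 4 Setup

### 4.1 SGD for Kernel Regression

Given deterministic step sizes $\boldsymbol\eta=(\eta_1,\dots,\eta_n)$, SGD computes

$$f_0=0,\qquad f_t=f_{t-1}-\eta_t\big(f_{t-1}(\mathbf x_t)-y_t\big)K_{\mathbf x_t}$$

and returns $f_n$. There is no averaging, projection or preconditioning.

**Three-Phase Step Size Schedule.** Let $s$ and $\sigma$ be as in Section 4.2, and let $n\ge n_0:=\max\{8,\sigma^2a_0^{-s}\}$. Define

$$\delta=\min\Big\{1,\frac1n+\frac{\ln n}d\Big\},\qquad\omega=\frac{\min\{s,1\}}8,\qquad m=\Big\lceil\frac{n\delta^\omega}8\Big\rceil,\qquad\varepsilon=\frac mn,\qquad A=s+2.$$

Then $\varepsilon\le1/4$ and $\varepsilon\asymp\delta^\omega$. The noise-to-signal ratios

$$\theta_k=\frac{\sigma^2D_k}{n\,\underline\mu_k^{\,s}}$$

increase to infinity, and $\theta_0\le1$ because $\mu_0\ge a_0$. Let $q$ be the largest degree with $\theta_q\le1/\varepsilon$, and put

$$\lambda=\underline\mu_q,\qquad\theta=\theta_q,\qquad z_0=\max\{\theta,\ \varepsilon\theta^{1/(2A-1)}\},\qquad z=\max\Big\{z_0,\frac{2A\kappa^2}{\lambda n}\Big\}.$$

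The schedule $\boldsymbol\eta^\star$ is

$$\eta_t^\star=\frac{h_t}{\lambda(t+zn)},\qquad h_t=\begin{cases}A,&t\le m,\\1,&m<t\le n-m,\\(n+1-t)/m,&t>n-m.\end{cases}\tag{2}$$

It is positive, decreasing, and at most $1/(2\kappa^2)$.

### 4.2 Assumptions

**Assumption 1 (Data Noise).** $\sigma_\rho^2:=\mathbb E(y-f_\rho^*(\mathbf x))^2\le\sigma^2$, for a fixed $\sigma>0$.

*Remark.* This is weaker than the operator condition of Zhang et al. (2025), from which it follows by taking traces.

**Assumption 2 (Source Condition).** For a fixed $s>0$, $\sum_k\mu_k^{-s}\|P_kf_\rho^*\|^2\le1$, with $P_kf_\rho^*=0$ when $\mu_k=0$.

We use one of the following two assumptions on the kernel.

**Assumption 3 (Polynomial Scales).** For fixed $\gamma,c_1,c_2>0$, we have $c_1d^\gamma\le n\le c_2d^\gamma$, and $a_j>0$ for $j\le\lfloor\gamma\rfloor+3$.

**Assumption 4 (All Scales).** For a fixed $\beta>0$, $a_j\asymp(j+1)^{-1-\beta}$ for all $j\ge0$.

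*Remark.* Assumption 3 is the high-dimensional setting of Zhang et al. Assumption 4 does not relate $n$ to $d$. By Property 1, it holds for the deep NTK with $\beta=1/2$.

### 4.3 Minimax Lower Bound

Let $\mathcal P$ be the class of laws that satisfy Assumptions 1 and 2. The minimax risk and the worst-case risk of a schedule are

$$\mathcal M=\inf_{\hat f}\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho^*\|^2,\qquad\mathcal R(\boldsymbol\eta)=\sup_{\rho\in\mathcal P}\mathbb E\|f_n-f_\rho^*\|^2.$$

The infimum runs over all estimators, so $\mathcal R(\boldsymbol\eta)\ge\mathcal M$. We need a lower bound that is valid for every $(n,d)$. The following is an instance of the van Trees inequality (Gill and Levit, 1995), and is proved in Appendix C.1.

**Proposition 1.** *Let $V_1,\dots,V_r$ be mutually orthogonal subspaces of $L^2$ with finite dimensions $J_i\ge1$, and let $B_i>0$. Suppose every $f=\sum_if_i$ with $f_i\in V_i$ and $\|f_i\|^2\le B_i$ satisfies Assumption 2. Then*

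$$\mathcal M\ge\sum_{i=1}^r\Big(\frac n{\sigma^2J_i}+\frac{1+9J_i^{-1/2}}{B_i}\Big)^{-1}.$$

All our lower bounds use independent $\mathcal N(0,\sigma^2)$ noise. The results therefore also hold if $\mathcal P$ is restricted to that noise.

## 5 Main Result

### 5.1 Exact Risk in High-Dimensional Settings

**Theorem 1 (SGD Attains the Pinsker Constant).** *Suppose Assumption 3 holds and let $s>0$. For all sufficiently large $d$,*

$$\mathcal R(\boldsymbol\eta^\star)\le(1+C\delta^\omega)\,\mathcal M.\tag{3}$$

*Moreover, with $p=\lfloor\gamma/(s+1)\rfloor$, as $d\to\infty$,*

$$\mathcal R(\boldsymbol\eta^\star)\sim\mathcal M\sim\left(\frac{p!\,n}{\sigma^2d^p}+\frac{d^{ps}}{(a_p\,p!)^s}\right)^{-1}+\frac{\big(a_{p+1}(p+1)!\big)^s}{d^{(p+1)s}}.\tag{4}$$

When $n/d^\gamma$ converges, (4) agrees with the Pinsker bound of Lu et al. (2024a, Theorem 3.1). Theorem 1 replaces both the factor $\log^2d$ and the unspecified constants in Theorems 1 and 2 of Zhang et al. (2025) by $1+o(1)$. It does so with the last iterate, for well-specified and misspecified problems alike. No estimator, online or offline, has a smaller leading term.

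### 5.2 Optimality at All Sample Sizes

**Theorem 2 (Uniform Bound).** *Suppose Assumption 4 holds and let $s>0$. There is $C=C(\Phi,s,\sigma)$ such that (3) holds for every $n\ge n_0$ and every $d\ge2$ with*

$$d>2\beta\qquad\text{and}\qquad s\ge\frac{2\beta}{d+2\beta}.\tag{5}$$

For each $s>0$, condition (5) excludes only finitely many dimensions. For the deep NTK it reads $s\ge1/(d+1)$, the range obtained by Zhang et al. in fixed dimension. Since $\delta\le1$, SGD is within a dimension-free factor of $\mathcal M$ along the entire learning curve.

**Theorem 3 (Loss at Exponential Sample Sizes).** *Suppose Assumption 4 holds, and fix $s,\alpha>0$. There are $c,n_1>0$ such that, whenever $d\ge2$ and $n\ge\max\{n_1,e^{\alpha d}\}$,*

$$\inf_{\boldsymbol\eta\in\mathbb R^n}\mathcal R(\boldsymbol\eta)\ge(1+c)\,\mathcal M.$$

The infimum includes non-monotone, arbitrarily large and negative step sizes. Together, the two theorems locate the transition.

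**Corollary 4.** *Suppose Assumption 4 holds and let $s>0$. Along any sequence of pairs $(n,d)$ with $n\to\infty$,*

$$\frac{\inf_{\boldsymbol\eta}\mathcal R(\boldsymbol\eta)}{\mathcal M}\to1\quad\Longleftrightarrow\quad\frac{\ln n}d\to0.$$

*Proof.* If $\ln n/d\to0$, then $\delta\to0$ and $d\to\infty$, so (5) eventually holds and Theorem 2 applies. Otherwise Theorem 3 applies along a subsequence. ∎

## 6 Discussion

### 6.1 Why the Three Phases Are Efficient

Consider first a single eigenvalue $\lambda$, with $h_t\equiv1$. In the linearized dynamics, every sample receives the same weight:

$$\lambda\eta_t\prod_{j>t}(1-\lambda\eta_j)=\frac1{n(1+z)}.$$

SGD then computes a sample mean shrunk by the factor $1/(1+z)$, and $z=\theta$ is the optimal shrinkage.

When $\ln n=o(d)$, consecutive eigenvalues are far apart. Only degree $q$ needs this precise treatment, but the other degrees must be kept from interfering.

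- Higher degrees accumulate noise in proportion to $1/z$, which can be too large if $z=\theta$ is small. The boost removes bias early and so permits a larger $z$.
- Lower degrees remember only the most recent samples. The cooldown suppresses their noise.

At exponential sample sizes the gaps close. The optimal estimator must then keep one band of eigenvalues and discard another band of comparable size. No scalar schedule can do both.

### 6.2 Comparison with Standard Schedules

**Proposition 2.** *Suppose Assumption 3 holds with $\gamma\in(p(s+1),\,p(s+1)+s]$ for an integer $p\ge0$.*

*(i) For exponential step decay, $\eta_t=\eta_02^{-\lfloor(t-1)/l\rfloor}$ with $l=\lceil n/\log_2n\rceil$, we have $\inf_{\eta_0\ge0}\mathcal R(\boldsymbol\eta)\gtrsim\mathcal M\ln d$ for large $d$.*

*(ii) Let $\psi:[0,1)\to[0,1]$ be fixed, and continuous and positive on $(0,1)$. For $\eta_t=\eta_0\psi((t-1)/n)$, we have $\inf_{\eta_0\ge0}\mathcal R(\boldsymbol\eta)/\mathcal M\to\infty$ as $d\to\infty$.*

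By (i), no sharper analysis of the schedule of Zhang et al. can remove all logarithms from their Theorem 1(i). Part (ii) covers linear, cosine and power decay. It also covers warmup–stable–decay schedules with fixed phase proportions.

### 6.3 Limitations

Schedule (2) uses $s$, $\sigma$ and $\mu_0,\dots,\mu_{q+1}$, and we do not address adaptation. The exponent $\omega$ is not optimized. The two-layer NTK has vanishing odd coefficients and is not covered. In fixed dimension, we do not extend the range $s\ge1/(d+1)$.

## Appendix A: Basic Properties of the Dot-Product Kernel

### A.1 Proof of Property 1

Chen and Xu (2021) prove that $a_j=O(j^{-3/2})$ for the NTK of every depth and for the Laplace kernel. It remains to prove the lower bounds.

All series in the NTK recursion have nonnegative coefficients. The two-layer profile $t\kappa_0(t)+\kappa_1(t)$ contains $t\arcsin(t)/\pi$ and has constant term $1/\pi$. Its coefficients are therefore $\gtrsim(j+1)^{-3/2}$ at every even $j$.

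The series $\kappa_0\circ\kappa_1$ has positive constant and linear coefficients. Multiplying by it extends the bound to all $j$, which settles $L=3$. Each later factor $\kappa_0\circ\kappa^{\ell-1}$ has constant term at least $1/2$, so the bound persists.

The Laplace kernel equals $e^{-c}\exp(c(1-\sqrt{1-t}))$. It dominates $e^{-c}(1+c(1-\sqrt{1-t}))$ coefficientwise, which gives the lower bound. ∎

### A.2 Eigenvalue Estimates Uniform in the Dimension

Put

$$\bar N_k=\binom{k+d-1}k,\qquad\bar D_k=\sum_{j\le k}\bar N_j=\binom{k+d}k=\Big(1+\frac kd\Big)\bar N_k,\qquad g_k=\frac{\bar N_{k+1}}{\bar N_k}=\frac{k+d}{k+1}.$$

Since $N_k=\bar N_k+\bar N_{k-1}$, with $\bar N_{-1}=0$, we have

$$\bar N_k\le N_k\le2\bar N_k,\qquad\bar D_k\le D_k\le2\bar D_k,\qquad\frac{\bar D_{k+1}}{\bar D_k}=1+\frac d{k+1}\asymp g_k,\qquad\bar D_k\ge2^{\min\{k,d\}}.\tag{6}$$

We use the eigenvalue formula of Azevedo and Menegatto (2014), normalized to the uniform probability measure:

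$$\mu_k=\sum_{i\ge0}a_{k+2i}\,\frac{(k+2i)!}{2^{k+2i}\,i!}\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(k+i+\frac{d+1}2)}.\tag{7}$$

Murray et al. (2023) derive decay rates from this formula in fixed dimension. We need constants that do not depend on $d$.

**Lemma 1.** *(a) We have $2^{-k}a_k\le N_k\mu_k\le\kappa^2$. For fixed $k$, $N_k\mu_k\to a_k$ as $d\to\infty$.*

*(b) Under Assumption 4, uniformly in $d\ge2$ and $0\le j\le k$,*

$$N_k\mu_k\asymp b_k:=(k+1)^{-1-\beta}(1+k/d)^{-\beta},\qquad\frac{D_k}{D_j}\lesssim\frac{\mu_j}{\mu_k}\lesssim\Big(\frac{D_k}{D_j}\Big)^{2+2\beta}.\tag{8}$$

*Proof.* (a) The upper bound follows from (1). The term $i=0$ of (7), multiplied by $\bar N_k$, equals
$$a_k\prod_{j<k}\frac{d+j}{d+2j+1}\ge2^{-k}a_k.$$
The coefficient of $a_{k+2i}$ in $N_k\mu_k$ lies in $[0,1]$, by (1) applied to the kernel $t^{k+2i}$. It tends to $\mathbf 1\{i=0\}$ as $d\to\infty$. Dominated convergence gives the limit.

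(b) Part (a) gives the first claim for $k\le\beta$. For $k>\beta$, all terms of (7) are nonnegative, so up to constants we may replace $a_j$ by $\Gamma(j-\beta)/j!$. The series becomes

$$\frac{\Gamma(\frac{d+1}2)\Gamma(k-\beta)}{2^k\,\Gamma(k+\frac{d+1}2)}\;{}_2F_1\Big(\frac{k-\beta}2,\frac{k-\beta+1}2;k+\frac{d+1}2;1\Big)=2^\beta\,\frac{\Gamma(\frac d2+\beta)}{\Gamma(\frac d2)}\,\frac{\Gamma(d)\Gamma(k-\beta)}{\Gamma(k+d+\beta)}.$$

Here we used Gauss's identity ${}_2F_1(a,b;c;1)=\frac{\Gamma(c)\Gamma(c-a-b)}{\Gamma(c-a)\Gamma(c-b)}$ and the duplication formula. Multiplying by $\bar N_k=\Gamma(k+d)/(\Gamma(d)\,k!)$ gives a quantity of order $d^\beta(k+1)^{-1-\beta}(k+d)^{-\beta}=b_k$.

For the second claim, note that for $i\ge1$,

$$1+1/i\le b_{i-1}/b_i\le(1+1/i)^{1+2\beta}.\tag{9}$$

Hence $\bar\mu_i=b_i/\bar N_i$ satisfies $1+d/i\le\bar\mu_{i-1}/\bar\mu_i\le(1+d/i)^{2+2\beta}$. Multiply over $j<i\le k$ and use (6). ∎

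**Lemma 2.** *Suppose either that Assumption 3 holds and $k\le\lfloor\gamma\rfloor+1$, or that Assumption 4 and (5) hold and $k\ge0$. Then:*

*(a) $\underline\mu_k\asymp\mu_k$, and $\underline\mu_{k+1}\asymp\mu_{k+1}\asymp\sup_{j>k}\mu_j\asymp\mu_k/g_k$.*

*(b) $\sum_{j\le k}N_j(\mu_j/\mu_k)^{1/2}\lesssim D_k$.*

*(c) $\sum_{j>k}N_j(\mu_j/\mu_k)^2\lesssim D_k/g_k$.*

*(d) $D_k\mu_k^{1-s}\gtrsim1$. If $1\le k\le d$, then $D_k\mu_k^{1-s}\gtrsim d^{\min\{s,1\}/2}$.*

*Proof.* **Under Assumption 3.** Lemma 1(a) gives $\mu_j\asymp1/\bar N_j$ for $j\le k+1$, and $\mu_j\le\kappa^2/\bar N_j$ for all $j$. Since $\bar N_j$ is increasing and $k$ is bounded, (a), (b) and (d) follow. For (c), use $\sum_{j>k}N_j\mu_j^2\le\kappa^2\sup_{j>k}\mu_j$.

**Under Assumption 4.** Part (a) holds because $\mu_j\asymp\bar\mu_j$, the sequence $\bar\mu_j$ decreases, and $\bar\mu_k/\bar\mu_{k+1}\asymp g_k$.

Part (b) is equivalent to
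$$\sum_{j\le k}(\bar N_jb_j)^{1/2}\lesssim(1+k/d)(\bar N_kb_k)^{1/2}.$$
Let $B=2^{1+2\beta}$, so that $(1+1/j)^{1+2\beta}\le1+B/j$ by convexity. If $d\ge2B+2$, then (9) gives, for $1\le j\le k$,

$$\frac{\bar N_jb_j}{\bar N_{j-1}b_{j-1}}\ge\frac{j+d-1}{j+B}\ge1+\frac d{2(k+B)}.$$

Summing a geometric series proves the claim. In the finitely many remaining dimensions, $(\bar N_jb_j)^{1/2}\asymp(j+1)^{d/2-\beta-1}$, and the claim follows from $d>2\beta$.

Part (c) is equivalent to $\sum_{j>k}b_j^2/\bar N_j\lesssim(1+k/d)\,b_k^2/\bar N_{k+1}$. For $d\ge3$, use $b_j\le b_k$ and sum the identity

$$\frac{d-2}{\bar N_j}=\frac{j+d-1}{\bar N_j}-\frac{j+d}{\bar N_{j+1}}.$$

For $d=2$, both sides have order $(k+1)^{-2-4\beta}$.

If $s\ge1$, part (d) follows from $\mu_k\le\kappa^2$ and from $D_k\ge d$ for $k\ge1$. If $s<1$, then

$$D_k\mu_k^{1-s}\ge D_k^s(N_k\mu_k)^{1-s}\gtrsim D_k^s(k+1)^{-1-2\beta}.$$

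For $1\le k\le d$ we have $D_k\ge\max\{d,2^k\}\ge d^{1/2}2^{k/2}$, which gives the second claim.

For the first claim, let $d_1=\lceil(1+2\beta)/s\rceil$. If $d\ge d_1$, then $D_k\ge\binom{k+d_1}{d_1}\gtrsim(k+1)^{d_1}$, which suffices. If $d<d_1$, then $D_k\mu_k^{1-s}\asymp(k+1)^{s(d+2\beta)-2\beta}$, and the exponent is nonnegative by (5). ∎

## Appendix B: General Bound for SGD with the Three-Phase Schedule

### B.1 Exact Bias–Variance Decomposition

Let $r_{k,t}=\mathbb E\|P_k(f_t-f_\rho^*)\|^2$ and $R_t=\sum_kr_{k,t}=\mathbb E\|f_t-f_\rho^*\|^2$.

**Lemma 3 (Exact Recursion).** *For every $\rho\in\mathcal P$ and all real step sizes,*

$$r_{k,t}=(1-2\eta_t\mu_k)\,r_{k,t-1}+\eta_t^2\mu_k^2N_k\,(\sigma_\rho^2+R_{t-1}).\tag{10}$$

*Proof.* Since $\|K_{\mathbf x}\|\le\kappa^2$, each $R_t$ is finite by induction. Write $e=f_{t-1}-f_\rho^*$ and $\xi=y_t-f_\rho^*(\mathbf x_t)$. By (1),

$$\|P_k(f_t-f_\rho^*)\|^2=\|P_ke\|^2-2\eta_t\mu_k\big(e(\mathbf x_t)-\xi\big)(P_ke)(\mathbf x_t)+\eta_t^2\mu_k^2N_k\big(e(\mathbf x_t)-\xi\big)^2.$$

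The pair $(\mathbf x_t,\xi)$ is independent of $e$, and $\mathbb E[\xi\mid\mathbf x_t]=0$. Given $e$, the product $(e(\mathbf x_t)-\xi)(P_ke)(\mathbf x_t)$ therefore has mean $\|P_ke\|^2$. Likewise, $(e(\mathbf x_t)-\xi)^2$ has mean $\|e\|^2+\sigma_\rho^2$. ∎

**Lemma 4.** *Suppose $0\le\eta_t\le\bar\eta\le1/(2\kappa^2)$ for all $t$, and put $\bar\sigma^2=\frac43(\sigma^2+\kappa^{2s})$. Then for all $t$, we have $\sigma^2+R_t\le\bar\sigma^2$ and*

$$R_t\le\sup_k\mu_k^s\prod_{j\le t}(1-2\eta_j\mu_k)+\tfrac12\bar\eta\kappa^2\bar\sigma^2.$$

*Proof.* We use induction on $t$ and unroll (10). All factors $1-2\eta_j\mu_k$ lie in $[0,1]$. Assumption 2 bounds the contribution of the initial errors by the supremum. By telescoping,

$$\sum_{i\le t}2\eta_i\mu_k\prod_{i<j\le t}(1-2\eta_j\mu_k)\le1.$$

The remaining terms thus contribute at most $\frac12\bar\eta\bar\sigma^2\sum_kN_k\mu_k$. This proves the displayed bound. It also gives $\sigma^2+R_t\le\sigma^2+\kappa^{2s}+\bar\sigma^2/4=\bar\sigma^2$, which closes the induction. ∎

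### B.2 Analysis of the Schedule

From here through Appendix C, the schedule is (2). Put $\tau=zn$, $n'=n-m$, $u_t=h_t/(t+\tau)$ and $x_k=\mu_k/\lambda$. Then $x_ku_t=\mu_k\eta_t^\star\le1/2$. Define

$$\Pi_k=\prod_{t\le n}(1-2x_ku_t),\qquad W_{k,t}=x_k^2u_t^2\prod_{t<j\le n}(1-2x_ku_j).$$

By (10) and Assumption 2,

$$R_n\le\sup_k\mu_k^s\Pi_k+\sum_k\mathrm{Var}_k,\qquad\mathrm{Var}_k:=N_k\sum_{t\le n}W_{k,t}(\sigma^2+R_{t-1}).\tag{11}$$

**Lemma 5.** *Let $\Pi_*=\big(\frac z{\varepsilon+z}\big)^{2A-2}\big(\frac z{1-\varepsilon+z}\big)^2$.*

*(a) If $x_k\ge1$, then $\prod_{t\le m}(1-2x_ku_t)\le\big(\frac z{\varepsilon+z}\big)^{2Ax_k}$ and $\Pi_k\le\Pi_*^{x_k}$.*

*(b) $z\big(\frac z{\varepsilon+z}\big)^{2A-2}\le(z/z_0)^{2A-1}\theta$.*

*(c) If $x_k=1$, then $W_{k,t}\le h_t^2/(n'+\tau)^2$ for all $t$.*

*(d) If $x_k\ge1$, then $\sum_tW_{k,t}\lesssim\varepsilon^{-2}x_k^{1/2}/n$.*

*(e) For every $k$, $\sum_tW_{k,t}\le A^2x_k^2/\tau$.*

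*Proof.* Write $x=x_k$.

(a) and (c). For $x\ge1$ and $t\le n'$, Bernoulli's inequality gives

$$1-2xu_t\le\Big(\frac{t-1+\tau}{t+\tau}\Big)^{2xh_t}.$$

Telescoping proves (a). Since $h_t\ge1$ for $t\le n'$, it also gives

$$W_{k,t}\le\frac{x^2h_t^2}{(n'+\tau)^2}\Big(\frac{t+\tau}{n'+\tau}\Big)^{2x-2}\qquad(t\le n').\tag{12}$$

This proves (c) for $t\le n'$. For $t>n'$, use $W_{k,t}\le u_t^2$.

(b) The left side is at most $\min\{z,\ \varepsilon(z/\varepsilon)^{2A-1}\}$. At $z=z_0$ this minimum is at most $\theta$. Replacing $z_0$ by $z\ge z_0$ multiplies it by at most $(z/z_0)^{2A-1}$.

(d) First let $t\le n/2$, and put $y=n/(4(n'+\tau))\le1/3$. Since $n'\ge3n/4$, the ratio $(t+\tau)/(n'+\tau)$ is at most $1-y$. By (12),

$$W_{k,t}\le36A^2n^{-2}(xy)^2e^{-2xy}\lesssim n^{-2}.$$

Now let $t>n/2$, and put $i=n+1-t$ and $\zeta=x/(n(n+\tau))$. Then $h_t=\min\{1,i/m\}$, so $\zeta i\le xu_t\le2\zeta i/\varepsilon$. In particular $\zeta\le1/2$. Using $i(i-1)\ge(i^2-1)/2$, we get

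$$\sum_{t>n/2}W_{k,t}\le\frac{4\zeta^2}{\varepsilon^2}\sum_{i\ge1}i^2e^{-\zeta i(i-1)}\lesssim\frac\zeta{\varepsilon^2}\sum_{i\ge1}e^{-\zeta i^2/4}\lesssim\frac{\sqrt\zeta}{\varepsilon^2}\le\frac{\sqrt x}{\varepsilon^2n}.$$

(e) Use $W_{k,t}\le A^2x^2(t+\tau)^{-2}$ and sum over $t$. ∎

## Appendix C: Proof of Optimal Risk

### C.1 Proof of Proposition 1

Take independent $\mathcal N(0,\sigma^2)$ noise, and let $\vartheta_i\in\mathbb R^{J_i}$ be the coordinates of $f_i$ in an orthonormal basis. Give the $\vartheta_i$ independent priors with densities proportional to $(1-|\vartheta_i|^2/B_i)_+^{l_i}$, where $l_i=1+\sqrt{J_i}\ge2$.

Under this prior, $U=|\vartheta_i|^2/B_i$ has the law $\mathrm{Beta}(J_i/2,l_i+1)$. The trace of the prior Fisher information is therefore

$$I_i=\frac{4l_i^2}{B_i}\,\mathbb E\frac U{(1-U)^2}=\frac{l_i}{l_i-1}\cdot\frac{J_i(J_i+2l_i)}{B_i}\le\frac{J_i^2(1+9J_i^{-1/2})}{B_i}.$$

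Let $S_i$ be the gradient in $\vartheta_i$ of the log joint density of parameters and data. The likelihood score has conditional mean zero, so $\mathbb E|S_i|^2=nJ_i/\sigma^2+I_i$.

Consider an estimator $\hat f$ of finite risk, and let $\hat\vartheta_i$ be the coordinates of its projection onto $V_i$. Integration by parts gives $\mathbb E\langle\hat\vartheta_i-\vartheta_i,S_i\rangle=J_i$. By Cauchy–Schwarz,
$$\mathbb E|\hat\vartheta_i-\vartheta_i|^2\ge\frac{J_i^2}{nJ_i/\sigma^2+I_i}.$$
Summing over $i$ bounds the Bayes risk from below, and hence $\mathcal M$. ∎

### C.2 Proof of the Bound (3) in Theorems 1 and 2

We first check that Lemma 2 applies to every $k\le q+1$. This needs an argument only under Assumption 3. There, for $k=\lfloor\gamma\rfloor+1$, we have $\theta_k\gtrsim N_k^{1+s}/n\gtrsim d^s$. On the other hand, $\delta\ge1/d$ gives $1/\varepsilon\le8d^\omega$. Thus $q\le\lfloor\gamma\rfloor$ for large $d$.

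Put $v=\sigma^2D_q/n=\theta\lambda^s$. By the maximality of $q$, (6) and Lemma 2(a),
$$1<\theta_{q+1}\lesssim g_q^{1+s}\theta.$$
Since $2A-1>2(1+s)$, this implies $z\ge\varepsilon\theta^{1/(2A-1)}\gtrsim\varepsilon g_q^{-1/2}$. Lemmas 2(c), 4 and 5(e) now give

$$\sum_{k>q}\mathrm{Var}_k\lesssim\frac{D_q}{g_q\,zn}\lesssim\frac v{\varepsilon\,g_q^{1/2}}.\tag{13}$$

We split the proof according to a small constant $\delta_0<1$. It is chosen in Case 1, whose other constants do not depend on it. Theorem 1 needs only Case 1.

#### Case 1: $\delta<\delta_0$

Here $n,d\ge1/\delta$ and $\delta\le\delta^{\min\{s,1\}}\asymp\varepsilon^8$. We prove that

$$(1-C\varepsilon)\,\mathcal U\le\mathcal M\le\mathcal R(\boldsymbol\eta^\star)\le(1+C\varepsilon)\,\mathcal U,\qquad\mathcal U:=\frac v{1+\theta}+\mu_{q+1}^s,\tag{14}$$

which implies (3).

**Step 1: the spectrum has gaps.** From $\theta\le1/\varepsilon\le n$ we get $2^{\min\{q,d\}}\le D_q\lesssim n^2$. Hence $\min\{q,d\}\lesssim\ln n\le\delta d$. For small $\delta_0$ it follows that $q\le d$ and $q+2\lesssim\delta d$. Therefore $g_k\gtrsim1/\delta$ for all $k\le q+1$.

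By Lemma 2(a), $\sup_{j>k}\mu_j\lesssim\delta\mu_k$ for these $k$. Together with (6), this gives

$$\lambda=\mu_q,\qquad\underline\mu_{q+1}=\sup_{j>q}\mu_j=\mu_{q+1}\lesssim\delta\lambda,\qquad x_k\gtrsim1/\delta\ \ (k<q),\qquad D_{q+1}\le2N_{q+1}.$$

**Step 2: the steps are small.** If $q\ge1$, Lemma 2(d) gives
$$\lambda z_0n\ge\sigma^2D_q\lambda^{1-s}\gtrsim d^{\min\{s,1\}/2}\gtrsim\varepsilon^{-4}.$$
If $q=0$, then $\lambda\asymp1$ and $\theta\asymp1/n$, so $\lambda z_0n\gtrsim\varepsilon n^{2/3}\gtrsim\varepsilon^{-4}$. In both cases $z=z_0\le1/\varepsilon$ for small $\delta_0$, and $\max_t\eta_t^\star\le A/(\lambda zn)\lesssim\varepsilon$.

**Step 3: $R_t\lesssim\varepsilon$ for $t\ge m$.** By Lemma 4 and Step 2, it suffices to bound the supremum in Lemma 4. For $k\ge1$ we have $\mu_k^s\le(\kappa^2/d)^s\lesssim\varepsilon$. For $k=0$, Lemma 5(a) bounds the product by $(z/(\varepsilon+z))^{2Ax_0}$.

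- If $q\ge1$, this is at most $(1+\varepsilon^2)^{-c/\delta}\lesssim\varepsilon$.
- If $q=0$, then $x_0=1$, and by Lemma 5(b) it is at most $\theta/\varepsilon\lesssim\delta/\varepsilon\lesssim\varepsilon$.

**Step 4: bias.** Since $z\le1/\varepsilon$, we have $\Pi_*\le(1+3\varepsilon/4)^{-2}\le e^{-\varepsilon}$. For $k<q$ we have $x_k\gtrsim\varepsilon^{-8}$, so for small $\delta_0$,
$$x_k^s\Pi_*^{x_k-1}\le x_k^s\exp(-cx_k^{7/8})\le1.$$
By Lemma 5(a), $\mu_k^s\Pi_k\le\lambda^s\Pi_*$ for every $k\le q$. Lemma 5(b) then yields

$$\sup_k\mu_k^s\Pi_k\le\frac{vz}{(1-\varepsilon+z)^2}+\mu_{q+1}^s.$$

**Step 5: variance.** Lemmas 4 and 5(c), with Step 3, give

$$\mathrm{Var}_q\le\frac{D_q\big[A^2m\bar\sigma^2+n(\sigma^2+C\varepsilon)\big]}{n^2(1-\varepsilon+z)^2}\le\frac{(1+C\varepsilon)\,v}{(1-\varepsilon+z)^2}.$$

If $q\ge1$, apply Lemma 5(d), Lemma 2(a,b) at degree $q-1$, and (6):

$$\sum_{k<q}\mathrm{Var}_k\lesssim\frac{D_{q-1}\,g_{q-1}^{1/2}}{\varepsilon^2n}\lesssim\frac v{\varepsilon^2g_{q-1}^{1/2}}.$$

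Combining this with (13) and using $\theta\le1/\varepsilon$, we obtain
$$\sum_{k\ne q}\mathrm{Var}_k\lesssim\varepsilon^{-2}\delta^{1/2}v\lesssim\varepsilon^2v\lesssim\frac{\varepsilon v}{1+\theta}.$$
Finally, $z\ge\theta$ gives

$$\frac{1+z}{(1-\varepsilon+z)^2}\le\frac1{(1-\varepsilon)^2(1+\theta)}.$$

Substituting Steps 4 and 5 into (11) proves the upper bound in (14).

**Step 6: lower bound.** Let $V_1$ be the span of the harmonics of degree at most $q$, and $V_2$ the span of those of degree $q+1$.

Suppose $\theta\le\varepsilon^2$. Apply Proposition 1 with $B_1=\varepsilon\lambda^s$ and $B_2=(1-\varepsilon)\mu_{q+1}^s$. Since $n\mu_{q+1}^s/(\sigma^2N_{q+1})\le2/\theta_{q+1}\le2\varepsilon$, we get

$$\mathcal M\ge\frac v{1+10\varepsilon}+\frac{\mu_{q+1}^s}{2\varepsilon+(1+9d^{-1/2})/(1-\varepsilon)}\ge(1-C\varepsilon)\,\mathcal U.$$

Suppose instead that $\theta>\varepsilon^2$. Then $q\ge1$, because $\theta_0\lesssim1/n\lesssim\varepsilon^8$. Proposition 1, applied to $V_1$ alone with $B_1=\lambda^s$, gives

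$$\mathcal M\ge\frac v{1+(1+9d^{-1/2})\theta}\ge(1-C\varepsilon)\frac v{1+\theta}.$$

Moreover $v/(1+\theta)\ge\varepsilon^2\lambda^s/2$, while $\mu_{q+1}^s\lesssim\delta^s\lambda^s\lesssim\varepsilon^8\lambda^s$. Hence $\mathcal M\ge(1-C\varepsilon)\,\mathcal U$ again. This proves (14).

#### Case 2: $\delta\ge\delta_0$

Now $\varepsilon\asymp1$, and it suffices to show $\mathcal R(\boldsymbol\eta^\star)\lesssim\mathcal M$. By Lemma 2(a,d),
$$\frac1{\lambda n}=\frac\theta{\sigma^2D_q\lambda^{1-s}}\lesssim\theta,$$
so $z\lesssim z_0\lesssim1$. It follows that $\Pi_*\le1-c$, and Lemma 5(b) gives $\Pi_*\lesssim\theta$.

For $k\le q$, Lemma 5(a) gives

$$\mu_k^s\Pi_k\le\lambda^s\Pi_*\sup_{x\ge1}x^s(1-c)^{x-1}\lesssim v.$$

For $k>q$, Lemma 2(a) gives $\mu_k^s\Pi_k\lesssim\underline\mu_{q+1}^s$. By Lemmas 2(b), 4 and 5(d), together with (13), we have $\sum_k\mathrm{Var}_k\lesssim v$. Thus $\mathcal R(\boldsymbol\eta^\star)\lesssim v+\underline\mu_{q+1}^s$.

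Apply Proposition 1 to the harmonics of degree at most $k$, with $B_1=\underline\mu_k^s$. This gives $\mathcal M\ge\frac1{11}\underline\mu_k^s\min\{\theta_k,1\}$. Taking $k=q$ yields $\mathcal M\ge\varepsilon v/11$, and taking $k=q+1$ yields $\mathcal M\ge\underline\mu_{q+1}^s/11$. This completes the proof of (3). ∎

### C.3 Proof of the Formula (4)

For $k\le p+2$, Lemma 1(a) gives $D_k\sim d^k/k!$ and $\mu_k\sim a_kk!\,d^{-k}$, so $\theta_k\asymp d^{k(s+1)-\gamma}$. Since $1/\varepsilon\to\infty$ and $1/\varepsilon\le8d^{1/8}$, we eventually have $q\in\{p,p+1\}$.

If $q=p$, then $\mathcal U=(1/v+\mu_p^{-s})^{-1}+\mu_{p+1}^s$, which is equivalent to the right side of (4).

If $q=p+1$, then $\theta\to\infty$, so $\mathcal U\sim\mu_{p+1}^s$. In this case the first term on the right of (4) is $\lesssim v/d\le\mu_{p+1}^s/(\varepsilon d)=o(\mu_{p+1}^s)$.

In both cases (14) gives (4). ∎

## Appendix D: Lower Bounds for SGD

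### D.1 A Bound for Arbitrary Step Sizes

For $\boldsymbol\eta\in\mathbb R^n$, put

$$w_{k,t}=\eta_t\mu_k\prod_{j>t}(1-\eta_j\mu_k),\qquad\ell_k=\sum_tw_{k,t},\qquad\Lambda_k=\sum_t|w_{k,t}|,\qquad S=\sum_t|\eta_t|.$$

By telescoping,

$$\prod_{j>t}(1-\eta_j\mu_k)=1-\sum_{j>t}w_{k,j}\qquad(0\le t\le n).\tag{15}$$

**Lemma 6.** *For every $f$ satisfying Assumption 2,*

$$\mathcal R(\boldsymbol\eta)\ge\sum_k\Big[(1-\ell_k)^2\|P_kf\|^2+\sigma^2N_k\sum_tw_{k,t}^2\Big].$$

*Moreover, $|\ell_k|\le e^{\mu_kS}-1$ and $\Lambda_k\ge\frac12\min\{1,\mu_kS\}$.*

*Proof.* Take the target $f$ with $\mathcal N(0,\sigma^2)$ noise. Since $N_kR_{t-1}\ge r_{k,t-1}$, (10) implies
$$r_{k,t}\ge(1-\eta_t\mu_k)^2r_{k,t-1}+\eta_t^2\mu_k^2N_k\sigma^2.$$
Unrolling this and using (15) proves the first claim.

Expanding the product in $\ell_k=1-\prod_t(1-\eta_t\mu_k)$ proves the second. For the third, suppose $\Lambda_k\le1/2$. Then every product in (15) is at least $1/2$, so $\Lambda_k\ge\mu_kS/2$. ∎

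### D.2 Proof of Theorem 3

Constants in this proof may depend on $\alpha$.

**Step 1: Pinsker's weights.** We follow the construction of Pinsker (1980). Let $v_k=\sigma^2N_k/n$. By continuity, there is $\nu>0$ such that
$$\varrho_k^2:=v_k\big((\mu_k/\nu)^{s/2}-1\big)_+\qquad\text{satisfies}\qquad\sum_k\mu_k^{-s}\varrho_k^2=1.$$
Put

$$\ell_k^*=\frac{\varrho_k^2}{\varrho_k^2+v_k}=\big(1-(\nu/\mu_k)^{s/2}\big)_+,\qquad\mathcal L=\sum_kv_k\ell_k^*.$$

The equation for $\nu$ can be rewritten as $\nu^s=\sum_kv_k\ell_k^*(1-\ell_k^*)$. Hence $\mathcal L=\nu^s+\sum_kv_k(\ell_k^*)^2$.

Apply Lemma 6 to a target with $\|P_kf\|^2=\varrho_k^2$. Use $\sum_tw_{k,t}^2\ge\Lambda_k^2/n\ge\ell_k^2/n$ and complete the square. This gives

$$\mathcal R(\boldsymbol\eta)\ge\mathcal L+\sum_{\mu_k>\nu}v_k(\ell_k-\ell_k^*)^2+\sum_{\mu_k\le\nu}v_k\Lambda_k^2.\tag{16}$$

**Step 2: $\mathcal M\le(1+o(1))\mathcal L$ as $n\to\infty$, uniformly in $d$.** We use the standard device of a pilot estimator. Given $g\in L^2$ and $l$ samples independent of $g$, let

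$$\hat f_k=P_kg+\frac1l\sum_i\big(y_i-g(\mathbf x_i)\big)Z_{k,\mathbf x_i}.$$

Conditionally on $g$, this is unbiased for $P_kf_\rho^*$. By (1), its mean squared error is at most $N_k(\sigma^2+\|g-f_\rho^*\|^2)/l$.

First take $g=0$ and $l=\lceil\sqrt n\rceil$, and sum $\hat f_k$ over the degrees with $\mu_k\ge l^{-1/2}$. These degrees have total dimension at most $\kappa^2\sqrt l$. The resulting pilot therefore has risk at most
$$l^{-s/2}+\kappa^2(\sigma^2+\kappa^{2s})l^{-1/2}=o(1).$$

Now use this pilot as $g$ with the remaining samples, and output $\sum_k\ell_k^*\hat f_k$. The squared bias is at most $\sup_k(1-\ell_k^*)^2\mu_k^s\le\nu^s$. The variance is at most $(1+o(1))\sum_kv_k(\ell_k^*)^2$. This proves the claim.

**Step 3: two bands of comparable eigenvalues.** Let $k^*\ge1$ be the smallest index such that $\mu_k\le\nu$ for all $k\ge k^*$. Then $\mathcal L\le\sigma^2D_{k^*}/n$.

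The equation for $\nu$ gives $\nu^s\le\sigma^2D_{k^*}/n$, while (8) gives $\nu\ge\mu_{k^*}\gtrsim D_{k^*}^{-2-2\beta}$. Hence $D_{k^*}\ge n^{2c_0}$ for large $n$, where $c_0=c_0(s,\beta)>0$.

Consider any $k$ with $D_k\ge n^{c_0}$. For large $n\ge e^{\alpha d}$,

$$e^{c_0\alpha d/2}\le\bar D_k\le\big(e(1+d/k)\big)^k.$$

Since $y\ln(e(1+1/y))\to0$ as $y\to0$, this forces $k\gtrsim d$. By (6), there is a constant $G$ such that $D_k\le GD_{k-1}$ for all such $k$.

This has two consequences. First, by (8), $\mu_{k^*}\le\nu<\mu_{k^*-1}\lesssim\mu_{k^*}$. Second, for $y\ge n^{c_0}$, the set $I(y)=\{k:y<D_k\le2Gy\}$ contains the first index with $D_k\ge2y$. It follows that $\sum_{k\in I(y)}N_k\ge y$.

Let $I_+=I(D_{k^*}/H)$ and $I_-=I(D_{k^*})$, where $H>2G$ is a constant and $n^{c_0}\ge H$. If $H$ is large enough, (8) provides a constant $C_1\ge1$ such that

$$2^{2/s}\nu\le\mu_k\le C_1\nu\quad(k\in I_+),\qquad\nu/C_1\le\mu_k\le\nu\quad(k\in I_-).$$

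In each of the two bands, the $v_k$ sum to at least $\mathcal L/H$.

**Step 4: every schedule fails on one band.** Suppose $\nu S\le\ln(5/4)/C_1$. On $I_+$, Lemma 6 gives $|\ell_k|\le1/4$, whereas $\ell_k^*\ge1/2$.

Suppose instead that $\nu S>\ln(5/4)/C_1$. On $I_-$, Lemma 6 gives $\Lambda_k\ge\ln(5/4)/(2C_1^2)$.

In both cases (16) yields $\mathcal R(\boldsymbol\eta)\ge(1+c')\mathcal L$, with $c'>0$ independent of $n$, $d$ and $\boldsymbol\eta$. Step 2 completes the proof. ∎

### D.3 Proof of Proposition 2

By Theorem 1, $\mathcal M\asymp N_p/n$, and $\mu_p^s/\mathcal M\asymp d^{\gamma-p(s+1)}$ grows polynomially. Write $u_t=\mu_p\eta_t\ge0$ and $w_t=w_{p,t}$. Lemma 6, with a target of degree $p$, gives

$$\mathcal R(\boldsymbol\eta)\ge\mu_p^s\prod_t(1-u_t)^2+\sigma^2N_p\sum_tw_t^2.\tag{17}$$

(i) If $\sum_tu_t<1/2$, the first term of (17) is at least $\mu_p^s/4$, which suffices.

Otherwise, let $t^*$ be the largest index with $\sum_{t\ge t^*}u_t\ge1/2$. For $t\ge t^*$ we have $\prod_{j>t}(1-u_j)\ge1/2$, so $w_t\ge u_t/2$.

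Since $u_{t+l}=u_t/2$, the indices in $[t^*,t^*+l)$ carry at least half of $\sum_{t\ge t^*}u_t$. Cauchy–Schwarz gives $\sum_tw_t^2\ge1/(64l)\gtrsim(\ln d)/n$, and (17) proves the claim.

(ii) Suppose that $\mathcal R(\boldsymbol\eta)/\mathcal M$ stays bounded along a subsequence, for some choice of $\eta_0$ at each $d$. By (17), $\prod_t(1-u_t)\to0$ and $\sum_tw_t^2\le B/n$ for a constant $B\ge1$.

Let $I$ consist of the last $\lfloor n/(4B)\rfloor$ indices. Cauchy–Schwarz gives $\sum_{t\in I}|w_t|\le1/2$. By (15), $w_t\ge u_t/2$ on $I$, so $\sum_{t\in I}u_t\le1$.

The assumptions on $\psi$ give $\sum_{t\in I}\psi((t-1)/n)\ge cn$ for large $n$, with $c=c(\psi,B)>0$. Hence $u_t\le\mu_p\eta_0\le1/(cn)$ for every $t$. Then
$$\prod_t(1-u_t)\ge\Big(1-\frac1{cn}\Big)^n\to e^{-1/c}>0,$$
which is a contradiction. ∎
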